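# Depth Thresholds for Muddy Children in Depth-bounded Announcement Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arthaud and Rinard introduced three semantics of public announcements for agents of bounded modal depth: **EDPAL**, **ADPAL** and **DPAL**. For one fixed sequence of announcements, they obtained upper and lower bounds of $k-1$ on the depth with which one of $k$ muddy children learns that it is muddy.

We determine the least bound on the children's depths when the sequence may be chosen freely. Announcements must be truthful, contain no depth atoms or nested announcements, and mention the target child's forehead only through whether that child knows its state. Depths must not depend on that forehead. The least bound is $k-1$ in **EDPAL** and $\lceil(\sqrt{8k-7}-1)/2\rceil$ in **ADPAL**. In **DPAL**, the semantics designed to prevent knowledge leakage, it is $3$ for every $k\ge5$.

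Finally, for agents who know their own depths, we give a fourth semantics that satisfies the knowledge preservation and traditional announcements axioms of **DPAL**. In it, the target child needs depth $k-1$ for every such sequence, however deep the other children are.

## 1 Introduction

Depth-bounded epistemic logic [1] gives each agent a depth, which limits the modal depth of the formulas it can know. Perceiving an announcement uses up part of this depth. Arthaud and Rinard consider three treatments of an agent that is too shallow for an announcement. In **EDPAL** the agent loses all of its knowledge, which they call *amnesia*. In **ADPAL** it skips the announcement but can find out what deeper agents learned from it, which they call *knowledge leakage*. In **DPAL** it is left unsure whether the announcement took place, a design intended to avoid both defects.

Their test case is the problem of $k$ muddy children. Children $k-1,\dots,1$ announce in turn that they do not know they are muddy, and child $0$ must conclude that it is muddy. Theorems 6.1 and 6.2 of [1] give upper and lower bounds of $k-1$ on the depth of child $0$ for this sequence.

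We ask whether this depth is a cost of the problem or only of the sequence. We allow any truthful sequence of epistemic formulas in which the forehead of child $0$ appears only through "child $0$ knows whether it is muddy". We allow any depth function that does not depend on that forehead. The *threshold* is the least bound on all depths under which child $0$ can learn that it is muddy (Section 2). We compute it exactly.

| Semantics | Threshold for $k\ge5$ muddy children | Theorems |
|---|---|---|
| **EDPAL** | $k-1$ | 4.1 |
| **ADPAL** | least $D$ with $D(D+1)/2\ge k-1$ | 4.2, 4.3 |
| **DPAL** | $3$ | 5.1, 5.3 |

The upper bounds use commonly known depths and announcements that speak only of which children know their own state. The lower bounds share a symmetry argument (Section 3).

In **DPAL**, one child of depth $3$ among children of depth $2$ is enough for every $k\ge5$. All announcements but two are perceived by nobody. In contrast, children who all have depth $k-2$ cannot solve the problem (Section 5). By this measure **DPAL** leaks far more than **ADPAL**. The guarantees in [1] concern a single announcement and do not extend to sequences.

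The cause is that a shallow agent in **DPAL** still knows the content of an announcement it cannot perceive. For agents who know their own depths, we define a semantics that hides this content. It keeps the two axioms that [1] proves in this setting, and its threshold is $k-1$ (Section 6).

**Related work.** The closest results are the bounds of Arthaud and Rinard [1]. Their extended version [2] strengthens the lower bound with conditions on the depths of the other children. Proposition 6.4 of [1] exhibits leakage in **ADPAL** with three children, and our **ADPAL** protocol iterates that effect. Kline [9] derives minimal epistemic structures for three muddy children in the logic of shallow depths of Kaneko and Suzuki [8]. We know of no earlier work that optimizes agent depth over announcement sequences for this problem.

Belardinelli and Rendsvig [4] study planning with attention budgets, with three muddy children as an example. They obtain decidability from the fact that budgets are eventually exhausted. Lemma 3.4 is a quantitative counterpart of this observation. Bolander and Lequen showed that an action of modal depth $c$ costs at most $c$ levels of bounded bisimilarity (see [5, Proposition 4]). Lemma 3.3 adapts their argument. The semantics of Section 6 uses a standard device of dynamic epistemic logic [3], in which an outsider considers several messages possible.

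## 2 Protocols and thresholds

We recall the definitions of [1]. A model $M=(\mathcal S,\sim,V,d)$ is an **S5** model with a depth $d(i,u)\in\mathbb N$ for each agent $i$ and state $u$. The modal depth of a formula $\psi$ is $d(\psi)$, with $d([\theta]\psi)=d(\theta)+d(\psi)$. The operator $K_i^\infty$ is ordinary knowledge, and the depth atom $P_i^c$ holds at $u$ when $d(i,u)\ge c$. Bounded knowledge $K_i\psi$ means $P_i^{d(\psi)}\wedge K_i^\infty\psi$.

Agent $i$ **perceives** $\theta$ at $u$ if $d(i,u)\ge d(\theta)$. Depths are **unambiguous** if $u\sim_i v$ implies $d(i,u)=d(i,v)$. We write $e\ominus c$ for $e-c$ when $e\ge c$, and for $e$ otherwise.

**Definition 1** ([1]). Announcing a formula $\theta$ of depth $c$, true at the actual state $w$, changes the model as follows.

- In **EDPAL**, the states where $\theta$ fails are deleted and $c$ is subtracted from every depth. An agent of negative depth knows nothing.
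- In **ADPAL**, all states are kept. The pair $(u,v)$ is removed from $\sim_i$ if $i$ perceives $\theta$ at $u$ and $\theta$ has different truth values at $u$ and $v$. Every depth $e$ becomes $e\ominus c$.
- In **DPAL**, each state $u$ has a copy $(0,u)$, and also a copy $(1,u)$ if it satisfies $\theta$. Both have the valuation of $u$. A depth $e$ at $u$ remains $e$ at $(0,u)$ and becomes $e\ominus c$ at $(1,u)$. The actual state becomes $(1,w)$, and
$$(\beta,u)\sim_i(\gamma,v)\iff u\sim_i v\ \text{ and }\ \big(\beta=\gamma\ \text{ or some } t\sim_i u \text{ satisfies }\theta\wedge\neg P_i^c\big).\tag{1}$$

Equation (1) spells out the transitive closure in [1, Definition 3]. If depths are unambiguous, they remain so, and the second alternative in (1) can be replaced by "$i$ does not perceive $\theta$ at $u$".

Fix $2\le k\le n$. The states of the muddy children model $M_n$ are the nonempty sets $x\subseteq\{0,\dots,n-1\}$, and $m_i$ holds at $x$ when $i\in x$. Let $x\oplus i$ be $x$ with the membership of $i$ reversed. Child $i$ confuses $x$ only with $x\oplus i$, when the latter is nonempty. The actual state is $s=\{0,\dots,k-1\}$, and $\tilde s=s\oplus0$. We abbreviate
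$$\mathit{Kw}_i=K_im_i\vee K_i\neg m_i,\qquad \nu=\bigwedge_i\neg \mathit{Kw}_i .$$

**Definition 2.** The **admissible** formulas are given by
$$\theta::=\mathit{Kw}_0\mid m_j\ (j\neq0)\mid\neg\theta\mid\theta\wedge\theta\mid K_i\theta\mid K_i^\infty\theta .$$
A formula is **pure** if it is built from $\mathit{Kw}_0,\dots,\mathit{Kw}_{n-1}$ using $\neg$, $\wedge$ and the $K_i$. A **protocol** is a finite sequence of admissible formulas, each true at the actual state when it is announced. It **succeeds** if $K_0m_0$ holds at the final actual state.

**Definition 3.** A depth function on $M_n$ is **neutral** if $d(i,x)=d(i,x\oplus0)$ for all $i$ whenever both arguments are states. The **threshold** of a semantics is the least $D$ such that some neutral depth function with values at most $D$ admits a successful protocol.

Pure formulas are admissible, as are the announcements used in [1]. Both restrictions exclude ways of simply telling child $0$ the answer. Without admissibility one could announce $m_0$. Without neutrality one could give child $1$ depth $1$ where $m_0$ holds and depth $0$ elsewhere, which makes $K_1(\mathit{Kw}_1\vee\neg \mathit{Kw}_1)$ equivalent to $m_0$.

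## 3 Mirror states

Our lower bounds compare states that differ on the forehead of child $0$. In a model obtained from $M_n$ by announcements, let $x(u)$ be the set of children who are muddy at $u$. We say that $u$ lies **over** $x(u)$. Its **height** is $h(u)=|x(u)\setminus\{0\}|$. The heights of related states differ by at most one.

**Definition 4.** We write $u\bowtie_0v$ if $x(v)=x(u)\oplus0$. We write $u\bowtie_{r+1}v$ if $u\bowtie_0v$ and, for every child $i$:

- $d(i,u)=d(i,v)$;
- for every $i$-successor $u'$ of $u$ there is an $i$-successor $v'$ of $v$ with $u'\bowtie_rv'$, and conversely.

By induction, $u\bowtie_{r+1}v$ implies $u\bowtie_rv$.

**Lemma 3.1.** *If $u\bowtie_rv$, then $u$ and $v$ agree on all admissible formulas of depth at most $r$.*

*Proof.* We use induction on the formula. The atoms $m_j$ with $j\ne0$ and the Boolean cases are immediate. The cases of $K_i$ and $K_i^\infty$ follow from the two clauses of Definition 4.

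For $\mathit{Kw}_0$ we have $r\ge1$. The $0$-successors of $u$ and $v$ are matched with opposite values of $m_0$. Hence $K_0m_0$ holds at either state exactly when $K_0\neg m_0$ holds at the other. ∎

**Definition 5.** A **$\rho$-flip** is a permutation $\tau$ of the states that fixes those of height below $\rho$ and satisfies, for all $i$ and all $u,v$ of height at least $\rho$,
$$x(\tau u)=x(u)\oplus0,\qquad d(i,\tau u)=d(i,u),\qquad u\sim_iv\iff\tau u\sim_i\tau v .$$

**Lemma 3.2.** *If $\tau$ is a $\rho$-flip and $h(u)\ge\rho+r$, then $u\bowtie_r\tau u$. In particular, $s\bowtie_{k-2}\tilde s$ in $M_n$ for every neutral depth function.*

*Proof.* We use induction on $r$, the case $r=0$ being part of the definition. Let $r>0$. All successors of $u$ and of $\tau u$ have height at least $\rho+r-1\ge\rho$. Since $\tau$ preserves height, it maps the $i$-successors of $u$ onto those of $\tau u$. The induction hypothesis applies to each of them.

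In $M_n$, the map that fixes $\{0\}$ and sends every other $x$ to $x\oplus0$ is a $1$-flip, and $h(s)=k-1$. ∎

**Lemma 3.3.** *Let $\theta$ be admissible of depth $c$, and let $u\bowtie_{r+c}v$. After announcing $\theta$:*

1. *in **EDPAL**, $u$ survives exactly when $v$ does, and then $u\bowtie_rv$;*
2. *in **ADPAL**, $u\bowtie_rv$;*
3. *in **DPAL**, $(\beta,u)$ exists exactly when $(\beta,v)$ does, and then $(\beta,u)\bowtie_r(\beta,v)$.*

*Proof.* The existence claims follow from Lemma 3.1. We prove the rest by induction on $r$. Valuations do not change, which settles $r=0$.

Let $r>0$. The depths at $u$ and $v$ are equal and are updated by the same rule. An $i$-successor on the side of $u$ after the update comes from an old $i$-successor $u'$ of $u$. Choose an old $i$-successor $v'$ of $v$ with $u'\bowtie_{r-1+c}v'$. Then $\theta$ agrees on $u,v$ and on $u',v'$.

In **EDPAL**, $v'$ therefore survives. In **ADPAL**, the pair $(v,v')$ is kept because $(u,u')$ is. In **DPAL**, we match $(\gamma,u')$ with $(\gamma,v')$, and must check that a witness $t$ in (1) for $u$ yields one for $v$. A witness exists only if $c\ge1$. There is then $t'\sim_iv$ with $t\bowtie_ct'$, and $t'$ has the same depths and the same value of $\theta$ as $t$.

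In each case the induction hypothesis applies to the matched successors. The converse direction is symmetric. ∎

We also need to know how much depth a group of agents can perceive in total. Let $\Delta(D)=D(D+1)/2$.

**Lemma 3.4.** *Start with a collection of depths that are at most $D$. At each step, choose $c\ge0$ and replace every depth $e$ by $e\ominus c$. Call the step effective if $c$ is at most the current maximum. Then the values of $c$ at effective steps sum to at most $\Delta(D)$.*

*Proof.* If the maximum is $\mu$ and $1\le c\le\mu$, the new maximum is at most $\max(\mu-c,\,c-1)\le\mu-1$. The positive effective values are thus bounded in turn by $D,D-1,\dots,1$. ∎

## 4 Eager and asymmetric announcements

**Theorem 4.1.** *The threshold of **EDPAL** is $k-1$. Moreover, every neutral depth function that admits a successful protocol has $d(0,s)\ge k-1$.*

*Proof.* For the upper bound, give all children depth $k-1$ and announce $\nu$ exactly $k-1$ times. This is the classical solution [6]. After $j$ announcements the states of size greater than $j$ remain, and $\nu$ fails exactly at those of size $j+1$. So the announcements are truthful, and the last one deletes $\tilde s$.

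For the lower bound, suppose that $d(0,s)\le k-2$ and that a protocol succeeds. The final depth of child $0$ is nonnegative, so the announcements have total depth at most $k-2$. By Lemmas 3.2 and 3.3, $\tilde s$ survives all of them. This contradicts $K_0m_0$. ∎

In **ADPAL**, a shallow child keeps its depth while deeper children spend theirs. The children can therefore pass the information along a relay.

**Theorem 4.2 (Upper bound).** *If $k-1\le\Delta(D)$, then in **ADPAL** some pure protocol succeeds with state-independent depths at most $D$.*

*Proof.* Write $k-1=c_1+\dots+c_\ell$ with $D\ge c_1>\dots>c_\ell\ge1$. This is possible because the subset sums of $\{1,\dots,D\}$ are all the integers from $0$ to $\Delta(D)$. Let $p_j=1+c_1+\dots+c_j$, so that $p_0=1$ and $p_\ell=k$.

List the muddy children as $z_1,\dots,z_k$ with $z_k=0$, and let $T_p=\{z_1,\dots,z_p\}$. The $j$-th *block* consists of the children $z_{p_{j-1}+q}$ for $1\le q\le c_j$. Give $z_{p_{j-1}+q}$ depth $q$, and give all children outside the blocks depth $0$. The $j$-th announcement is
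$$\theta_j=K_{z_{p_j-1}}\cdots K_{z_{p_{j-1}+1}}\,\neg \mathit{Kw}_{z_{p_{j-1}}} .$$
It has $c_j-1$ leading operators, and so has depth $c_j$.

Let $Y_j$ be the set of states satisfying $\mathit{Kw}_{z_{p_j}}$ after $j$ announcements. We show by induction that $T_{p_j}\in Y_j$ and that every member of $Y_j$ is a subset of $T_{p_j}$. Initially $Y_0=\{T_1\}$.

The children of block $j$ have depth at most $c_j$, so they perceive none of the announcements before $\theta_j$. They still have their original relations and depths, and the depth requirement of each leading operator of $\theta_j$ is met. Thus $\theta_j$ fails at $x$ exactly when $Y_{j-1}$ can be reached from $x$ along the relations of $z_{p_j-1},\dots,z_{p_{j-1}+1}$, in this order. By the induction hypothesis, $\theta_j$ fails at $T_{p_j-1}$ and fails only at subsets of $T_{p_j-1}$. In particular it holds at $s$.

The child $z=z_{p_j}$ perceives $\theta_j$. Hence $x\in Y_j$ exactly when $x=\{z\}$ or $\theta_j$ distinguishes $x$ from $x\oplus z$. This holds for $x=T_{p_j}$, and only for subsets of $T_{p_j}$, which completes the induction. Finally $s=T_k\in Y_\ell$, so child $0$ knows that it is muddy. ∎

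**Theorem 4.3 (Lower bound).** *If a protocol succeeds in **ADPAL** with a neutral depth function bounded by $D$, then $k-1\le\Delta(D)$. The threshold of **ADPAL** is therefore $\lceil(\sqrt{8k-7}-1)/2\rceil$.*

*Proof.* Apply Lemma 3.4 to the depths of all children at all states. An ineffective announcement leaves the model unchanged, and the effective ones have total depth at most $\Delta(D)$.

Suppose that $\Delta(D)\le k-2$. By Lemmas 3.2 and 3.3, we have $s\bowtie_c\tilde s$ just before each effective announcement of depth $c$. By Lemma 3.1, that announcement does not distinguish the two states. The link $s\sim_0\tilde s$ is never removed, so the protocol fails. ∎

## 5 Constant depth in DPAL

Lemma 3.4 still limits what is perceived at the actual state in **DPAL**. However, depth is not spent in the copies where an announcement did not take place. We use these copies to run a relay of any length through a single child.

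### 5.1 Upper bound

**Theorem 5.1 (Upper bound).** *Let $k\ge5$ and let $b\ne0$ be any child. Give $b$ depth $3$ and every other child depth $2$, in all states. In **DPAL** there is a pure protocol of length at most $k-2$ after which every muddy child other than $b$ knows that it is muddy. If $b$ has depth $4$ instead, then after one more pure announcement all muddy children know that they are muddy.*

*Proof.* Let $G$ be the set of children other than $b$, and write $K_G\psi=\bigwedge_{i\in G}K_i\psi$. We use two formulas of depth $3$,
$$\alpha_1=\bigwedge_{i\in G}K_iK_i\nu,\qquad\alpha_2=K_GK_G\nu .$$
The *level* of a state $x$ of $M_n$ is the pair $(\varepsilon,g)$, where $\varepsilon=|x\cap\{b\}|$ and $g=|x\cap G|$. Let $(\varepsilon^*,g^*)$ be the level of $s$. Choose $q_1,\dots,q_\ell\in\{1,2\}$ with
$$q_1+\dots+q_\ell=g^*-3,\qquad\ell\equiv\varepsilon^*\pmod2 .$$
If $g^*\ge5$, both parities are available, by using no $2$ or exactly one $2$. Otherwise $g^*=4$ and $\varepsilon^*=1$, and we take $\ell=q_1=1$. The protocol is
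$$\alpha_{q_1},\ \dots,\ \alpha_{q_\ell},\ K_G\nu .$$
The analysis below applies whether $b$ has depth $3$ or $4$.

*The models.* Write the states after $j\le\ell$ announcements as $(\sigma,x)$, where $\sigma\in\{0,1\}^j$ records the copy taken at each announcement. The children of $G$ perceive none of these announcements. By (1), each $i\in G$ keeps depth $2$ and has
$$(\sigma,x)\sim_i(\sigma',x')\iff x\sim_ix' .$$
The depth requirements in $\alpha_1$, $\alpha_2$ and $K_G\nu$ are thus always met, and the truth of these formulas depends only on $x$. Let $X_l$ be the set of $x$ at which the $l$-th announcement is true when it is made. Then $(\sigma,x)$ exists exactly when $x\in X_l$ for every $l$ with $\sigma_l=1$.

Child $b$ keeps its initial depth as long as $\sigma$ consists of zeros. After the first $1$ it has depth at most $1$ and perceives no further formula of depth $3$. By induction using (1), we have $(\sigma,x)\sim_b(\sigma',x')$ exactly when $x\sim_bx'$ and the two strings are both zero or have their first $1$ in the same position.

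We can now tell where $\nu$ fails. A child $i\in G$ satisfies $\mathit{Kw}_i$ exactly over $\{i\}$. When $\sigma$ is zero, $\mathit{Kw}_b$ holds exactly over $\{b\}$. When the first $1$ of $\sigma$ is in position $l$, $\mathit{Kw}_b$ holds at $(\sigma,x)$ exactly when $x\oplus b\notin X_l$. Indeed, every state in that class of $b$ lies over $X_l$, and if $x\oplus b\in X_l$, the string whose only $1$ is in position $l$ gives a state of the class over $x\oplus b$.

Let $W_j$ be the set of $x$ such that $\nu$ fails at some state over $x$ after $j$ announcements. We have shown that
$$W_j=\{x:|x|=1\}\ \cup\ \bigcup_{l\le j}\{x\in X_l:\ x\oplus b\notin X_l\}.\tag{2}$$
Call a move from $x$ to $x\oplus i$ in $M_n$, with $i\in G$, a *step*. After $j$ announcements, $\alpha_q$ fails over $x$ exactly when $x$ is at most $q$ steps from $W_j$. The formula $K_G\nu$ has the same truth value as $\alpha_1$.

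*The frontier.* Let $f_j=1+q_1+\dots+q_j$ and $\varepsilon_j=j\bmod2$. We claim that for all $j\le\ell$,
$$\text{the members of }W_j\text{ with }g\ge f_j\text{ are exactly the states of level }(\varepsilon_j,f_j).\tag{3}$$
A step preserves $\varepsilon$ and changes $g$ by one, and from every state with $g\ge2$ some step lowers $g$. So (3) implies, for $q\in\{1,2\}$, that after $j$ announcements,
$$\text{among states with }g\ge f_j+q,\ \ \alpha_q\text{ fails exactly at level }(\varepsilon_j,f_j+q).\tag{4}$$

Claim (3) holds for $j=0$, since $W_0$ consists of the levels $(0,1)$ and $(1,0)$. Suppose it holds for some $j<\ell$. By (4), among states with $g\ge f_{j+1}$, the set $X_{j+1}$ omits exactly the level $(\varepsilon_j,f_{j+1})$. By (2), the members of $W_{j+1}$ with $g\ge f_{j+1}$ then form exactly the level $(1-\varepsilon_j,f_{j+1})$. This proves (3) for $j+1$.

*The outcome.* We have $f_\ell=g^*-2$ and $\varepsilon_\ell=\varepsilon^*$. Since $g^*>f_j$ for all $j$, the first $\ell$ announcements are truthful by (4). Also by (4), among states with $g\ge g^*-1$, the last announcement $K_G\nu$ fails exactly at level $(\varepsilon^*,g^*-1)$. It is therefore true over $s$, and false over $s\oplus i$ for every muddy $i\in G$. It has depth $2$, so these children perceive it and learn that they are muddy.

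Finally, suppose that $b$ is muddy and began with depth $4$. It has depth $1$ at the actual state, so it perceives a further announcement of $\mathit{Kw}_0$, which is truthful. Let $y=s\oplus b$. The formula $K_G\nu$ was true over both $y$ and $y\oplus0$. Hence every state over $y$ is still $\sim_0$-related to a state over $y\oplus0$, and $\mathit{Kw}_0$ fails at all states over $y$. Announcing it tells $b$ that it is muddy. The other children keep their knowledge of their foreheads by (1). ∎

**Discussion.** When $b$ has depth $3$, only the first and last announcements are perceived by anyone at the actual state. Each of the others is perceived by $b$ in a copy where it is the first to take place. The children of $G$ take all these copies into account, and the next announcement reports the result to a copy of $b$ that has not yet spent its depth.

If $b$ is muddy and $k\equiv2\pmod4$, we may take every $q_j=2$. The protocol then repeats "everyone in $G$ knows that everyone in $G$ knows that nobody knows their own state", and ends with the same sentence shortened by one level.

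### 5.2 Lower bound

Theorem 5.1 shows that announcements unperceived at the actual state cannot in general be ignored. The next lemma gives two cases in which they can. Two states are *connected* if a path along the children's relations joins them.

**Lemma 5.2.** *Let $u\bowtie_rv$, and announce $\theta$ in **DPAL**. Then $(0,u)\bowtie_r(0,v)$ if either (a) $r\le1$, or (b) nobody perceives $\theta$ at any state connected to $u$ or $v$.*

*Proof.* For (a), the state $(0,u)$ has the valuation and depths of $u$. By (1), its $i$-successors have the same set of valuations as those of $u$. The same holds for $v$, and $\bowtie_0$ and $\bowtie_1$ depend on nothing else.

For (b), we show by induction on $r$ that $y\bowtie_ry'$ implies $(\beta,y)\bowtie_r(\gamma,y')$, for all existing copies of states $y,y'$ connected to $u$ or $v$. Valuations and depths are unchanged in these copies. For $r>0$, let $(\beta',t)$ be an $i$-successor of $(\beta,y)$, and choose $t'\sim_iy'$ with $t\bowtie_{r-1}t'$. Then $(0,t')\sim_i(\gamma,y')$, because if $\gamma=1$ the state $y'$ is itself a witness in (1). The induction hypothesis applies to $(\beta',t)$ and $(0,t')$. The converse direction is symmetric. ∎

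**Theorem 5.3 (Lower bound).** *No protocol succeeds in **DPAL** in either of the following cases:*

1. *$k\ge5$, and the depth function is neutral and bounded by $2$;*
2. *all children have the same depth $D\le k-2$ in all states.*

*In particular, the threshold of **DPAL** is $3$ for every $k\ge5$.*

*Proof.* Call two states *twins* if they have the same valuation and depths and are related for every child. Twins agree on all admissible formulas.

Fix a protocol $\theta_1,\dots,\theta_\ell$. Let $w_j$ be the actual state after $j$ announcements, and let $\mu_j$ be the largest depth at $w_j$. Call $\theta_j$ effective if $d(\theta_j)\le\mu_{j-1}$. Let $r_j$ be the total depth of the effective announcements among $\theta_{j+1},\dots,\theta_\ell$.

We first check two facts in each case: that $r_0\le k-2$, and that for every ineffective $\theta_j$,
$$r_{j-1}\le1,\quad\text{or nobody perceives }\theta_j\text{ at any state connected to }w_{j-1}.\tag{5}$$

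In case 1, Lemma 3.4 applied to the depths at the actual state gives $r_j\le\Delta(\mu_j)$. Hence $r_0\le3\le k-2$. If $\mu_{j-1}\le1$, then $r_{j-1}\le1$. If $\mu_{j-1}=2$, an ineffective $\theta_j$ has depth at least $3$ and is perceived nowhere.

In case 2, all depths at states connected to $w_j$ equal $\mu_j$, by induction on $j$. An effective announcement is perceived by everyone throughout the connected component, so by (1) the new component contains only copies $(1,u)$, where all depths drop equally. An ineffective announcement is perceived nowhere in the component and changes no depth there. This gives (5), and also $r_0\le D\le k-2$.

We now construct states $u_j,v_j$ such that $u_j$ is a twin of $w_j$, $u_j\sim_0v_j$, and $u_j\bowtie_{r_j}v_j$. By Lemma 3.2 we can start with $u_0=s$ and $v_0=\tilde s$.

- If $\theta_j$ is effective, take $u_j=(1,u_{j-1})$ and $v_j=(1,v_{j-1})$. The first exists because twins agree on $\theta_j$, and it is a twin of $w_j$. Lemma 3.3 shows that $v_j$ exists and that $u_j\bowtie_{r_j}v_j$.
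- If $\theta_j$ is ineffective, take $u_j=(0,u_{j-1})$ and $v_j=(0,v_{j-1})$. Nobody perceives $\theta_j$ at $w_{j-1}$, so $u_j$ is a twin of $w_j$ by (1). Lemma 5.2 and (5) give $u_j\bowtie_{r_j}v_j$.

In both cases $u_j\sim_0v_j$ by (1). At the end $w_\ell\sim_0v_\ell$ and $v_\ell$ lies over $\tilde s$, so $K_0m_0$ fails. ∎

Solvability in **DPAL** is therefore not monotone in the depths. For $k\ge5$, the depths $3,2,\dots,2$ of Theorem 5.1 admit a successful protocol, but raising all of them to $k-2$ leaves none.

## 6 Opaque announcements

For unambiguous depths, Theorem 3.1 of [1] states that **DPAL** satisfies *knowledge preservation* and *traditional announcements*:
$$\neg P_a^{d(\theta)}\to\big([\theta]K_a\psi\leftrightarrow(\theta\to K_a\psi)\big),\tag{KP}$$
$$P_a^{d(\theta)}\to\big([\theta]K_a\psi\leftrightarrow(\theta\to K_a[\theta]\psi)\big).\tag{TA}$$
In (KP), $\psi$ contains no modal operators or depth atoms for agents other than $a$. We show that these axioms are compatible with a lower bound of $k-1$ for all protocols. It suffices to let a shallow agent regard every content of the announcement as possible.

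**Definition 6 (ODPAL).** *Opaque* depth-bounded public announcement logic is defined on models with unambiguous depths. After an announcement $\theta$ of depth $c$, the states are the pairs $(X,u)$ with $u\in X\subseteq\mathcal S$. The state $(X,u)$ has the valuation of $u$ and the depths $d(i,u)\ominus c$, and
$$(X,u)\sim_i(Y,v)\iff u\sim_iv\ \text{ and }\ \big(X=Y\ \text{ or }\ d(i,u)<c\big).$$
The actual state $w$ becomes $(\|\theta\|,w)$, where $\|\theta\|$ is the set of states satisfying $\theta$. Accordingly, $[\theta]\psi$ holds at $w$ if $\theta$ fails at $w$ or $\psi$ holds at $(\|\theta\|,w)$.

The new relations are equivalences, and depths remain unambiguous. The following proposition is proved in Appendix A. Its second part is a non-interference property in the sense of [7].

**Proposition 6.1.** ***ODPAL** satisfies (KP) and (TA). Moreover, consider two truthful sequences of announcements from the same state, with the same sequence of modal depths. If they coincide at every position that agent $a$ perceives, then $a$ knows the same formulas after both.*

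**DPAL** violates the second part. In Theorem 5.1, replace every $\alpha_{q_j}$ by a tautology of depth $3$. Child $0$ perceives the same single announcement as before. By (2), $W_\ell$ now contains only singletons, so $K_G\nu$ is true over both $s$ and $\tilde s$, and child $0$ does not learn that it is muddy.

**Theorem 6.2 (Lower bound).** *If a protocol succeeds in **ODPAL** with a neutral unambiguous depth function, then $d(0,s)\ge k-1$. Over such depth functions, the threshold of **ODPAL** is $k-1$.*

*Proof.* If all children have depth $k-1$, everyone perceives each announcement of the protocol in Theorem 4.1. The connected component of the actual state then evolves as in **EDPAL**, which gives the upper bound.

Now suppose that $d(0,s)\le k-2$, and fix a protocol $\theta_1,\dots,\theta_\ell$ with actual states $w_0,\dots,w_\ell$. Let $\rho_j$ be one plus the total depth of those among $\theta_1,\dots,\theta_j$ that child $0$ perceives at the actual state. Then $\rho_j\le k-1=h(w_j)$.

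We construct a $\rho_j$-flip $\tau_j$ of the $j$-th model with $\tau_jw_j\sim_0w_j$. For $\tau_0$ we take the $1$-flip in the proof of Lemma 3.2.

Given $\tau_{j-1}$, let $\pi$ agree with it on states of height at least $\rho_j$ and fix all other states. Since $\tau_{j-1}$ preserves height, $\pi$ is a $\rho_j$-flip. Define
$$\tau_j(X,u)=\begin{cases}(\pi X,\pi u)&\text{if }h(u)\ge\rho_j,\\(X,u)&\text{otherwise.}\end{cases}$$
The map $X\mapsto\pi X$ is a bijection on sets of states, and the depths at $(X,u)$ depend only on those at $u$. It follows from Definition 6 that $\tau_j$ is a $\rho_j$-flip.

Since $h(w_{j-1})\ge\rho_j$, we have
$$\tau_jw_j=(\pi\|\theta_j\|,\ \tau_{j-1}w_{j-1}),$$
and the second component is $\sim_0$-related to $w_{j-1}$. If child $0$ does not perceive $\theta_j$, this already gives $\tau_jw_j\sim_0w_j$.

If it does, then $\rho_j=\rho_{j-1}+d(\theta_j)$. Lemmas 3.1 and 3.2, applied to $\tau_{j-1}$, show that $\theta_j$ agrees on $u$ and $\pi u$ whenever $h(u)\ge\rho_j$. All other states are fixed by $\pi$. Hence $\pi\|\theta_j\|=\|\theta_j\|$, and again $\tau_jw_j\sim_0w_j$.

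The state $\tau_\ell w_\ell$ lies over $\tilde s$, so $K_0m_0$ fails at $w_\ell$. ∎

**Conclusion.** Over admissible protocols and neutral depth functions, the depth needed for the muddy children problem is linear in $k$ in **EDPAL**, asymptotic to $\sqrt{2k}$ in **ADPAL**, and constant in **DPAL**. The axioms (KP) and (TA) do not determine this cost, since **DPAL** and **ODPAL** both satisfy them and have thresholds $3$ and $k-1$ for $k\ge5$. We have defined **ODPAL** only for unambiguous depths, and leave open its extension to agents who are unsure of their own depth.

## Appendix A. Proof of Proposition 6.1

*Traditional announcements.* Both sides of the equivalence hold where $\theta$ fails. Suppose that $\theta$ holds at $u$ and that $a$ perceives it. The class of $(\|\theta\|,u)$ for $a$ consists of the states $(\|\theta\|,v)$ with $v\sim_au$ and $v\in\|\theta\|$. So $\psi$ holds throughout this class exactly when $[\theta]\psi$ holds throughout the class of $u$. The depth requirements on the two sides are $d(a,u)-d(\theta)\ge d(\psi)$ and $d(a,u)\ge d(\theta)+d(\psi)$, which are equivalent.

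*Knowledge preservation.* Define the *profile* of $u$ as
$$\big(V(u),\ d(a,u),\ \{V(v):v\sim_au\}\big).$$
Since depths are unambiguous, it determines the set of profiles in the class of $u$. An announcement that $a$ does not perceive preserves the profile, because the new class contains $(\mathcal S,v)$ for every $v\sim_au$ and contains only copies of such $v$.

It remains to show that, across all models with unambiguous depths, the truth of a formula mentioning only agent $a$ depends only on the profile. We use induction on the formula. Atoms, depth atoms, Boolean connectives, $K_a$ and $K_a^\infty$ are immediate.

For $[\chi]\psi$, the induction hypothesis shows that the profile determines whether $\chi$ holds, and also the set of valuations of the $\chi$-states in the class. If $a$ perceives $\chi$, the updated profile consists of $V(u)$, $d(a,u)-d(\chi)$ and this set. Otherwise the profile is unchanged. In both cases the induction hypothesis for $\psi$ concludes.

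*Non-interference.* In Definition 6 the updated model depends only on the depth of the announcement. The two sequences therefore produce the same models, with possibly different actual states $w_j$ and $w'_j$.

We have $w_j\sim_aw'_j$ by induction on $j$. If $a$ perceives the $j$-th announcement, the two formulas coincide and select the same set $X$. If it does not, the choice of $X$ is irrelevant to $\sim_a$. States related by $\sim_a$ have the same class and the same depth for $a$, so they agree on every formula $K_a\psi$. ∎
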